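# Group Policy Gradient with Random Episode Lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

Group Policy Gradient (GPG) subtracts from each return the mean first-visit return of its bin. It is known to be consistent when episodes have a fixed length. We determine how far this extends to a random length $T$, for undiscounted returns, bounded scores and one update per group.

With bounded rewards, $\mathbb E T^p<\infty$ guarantees consistency for every MDP and binning if and only if $p\ge 1+1/\sqrt2$. REINFORCE needs only $p\ge 3/2$. The threshold cannot be lowered by any other statistic of a bin's returns that stays within their range and commutes with shifts. For grid bins and bounded-speed motion from a bounded set in $\mathbb R^d$, the threshold is $(1+\sqrt5)/2$ when $d=1$, $(1+\sqrt{33})/4$ when $d=2$, and $1+1/\sqrt2$ when $d\ge3$. Adding a visit count to the bin label restores consistency at $p=3/2$.

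## 1 Introduction

Policy gradient methods subtract a baseline from the return to reduce noise. GRPO [3] computes this baseline from a group of sampled trajectories, so no critic is trained. Chen, Zhang, Zhong and Antonova [1] extend the idea to general MDPs: their GPG estimator sorts states into bins and averages the first-visit returns in each bin.

They prove that GPG is consistent for any countable binning when rewards and scores are bounded and the episode length is fixed. They remark that the fixed length can be relaxed. Since a baseline is meant to reduce noise, one might expect GPG to converge whenever REINFORCE [2] does.

This is false. One trajectory with a large return can pass through many bins and raise the baseline in all of them. Other trajectories that linger in those bins multiply the raised baseline by many scores. Our contributions measure this effect:

- We find the exact moment conditions on episode length and total absolute reward under which GPG is consistent, including the boundary case.
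- We prove a matching lower bound for a broad class of per-bin baselines, including means, medians and quantiles. The first-visit mean has the best threshold in this class.
- We show that the effect also occurs at a fixed length $T$. For each such baseline and each group size $N\ge4T$, some sparse-reward task makes its mean squared error $\Omega(T)$ times that of REINFORCE.
- We show that counting visits removes the loss in the moment threshold.

**Table 1.** With bounded rewards and scores, the least $p$ for which $\mathbb ET^p<\infty$ guarantees consistency.

| Baseline | Bins | Threshold |
|---|---|---|
| None (REINFORCE) | – | $3/2$ |
| First-visit mean (GPG) | Finitely many, never revisited, or tabular | at most $3/2$ |
| First-visit mean | Grid in $\mathbb R$, bounded start and speed | $(1+\sqrt5)/2\approx1.618$ |
| First-visit mean | The same in $\mathbb R^2$ | $(1+\sqrt{33})/4\approx1.686$ |
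| First-visit mean | The same in $\mathbb R^d$, $d\ge3$, or arbitrary | $1+1/\sqrt2\approx1.707$ |
| Every-visit mean | Arbitrary | $2$ |
| Exact limit of GPG's baseline | Arbitrary | $(5+\sqrt{17})/4\approx2.281$ |

## 2 Background

### 2.1 Notations and Conventions

An episode has steps $t=1,\dots,T$, rewards $r_t$ and returns $R_t=\sum_{u\ge t}r_u$. Write $G=\sum_t|r_t|$ and $\eta(\theta)=\mathbb E R_1$. Let $\mathcal H_t$ be the history up to and including the state $s_t$. The scores $\psi_t=\nabla_\theta\log\pi_\theta(a_t|s_t)$ satisfy $\mathbb E[\psi_t|\mathcal H_t]=0$. We assume that they are bounded and rescale so that $\|\psi_t\|\le1$ at the parameter of interest.

For $p,q\in(1,\infty)$, the **$(p,q)$ condition** is
$$\mathbb ET^p<\infty,\qquad \mathbb EG^q<\infty .$$
With bounded rewards, $\mathbb ET^p<\infty$ implies the $(p,p)$ condition.

The target is $g=\mathbb E\sum_t R_t\psi_t$. It equals $\nabla\eta$ if $1/q+1/(2p)<1$ and the score and moment bounds hold uniformly near $\theta$ (Appendix A). The letters $c$ and $C$ denote positive constants.

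### 2.2 Advantage Estimation and Baselines

A binning assigns to step $t$ a label $x_t$ from a countable set, as a function of $\mathcal H_t$. Take $N$ independent trajectories. Let $I_x^n$ indicate that trajectory $n$ visits bin $x$. Let $Y_x^n$ be its return at the first visit, or zero if there is none. Put $N_x=\sum_nI_x^n$. With one update per group, the GPG estimator [1] is
$$\hat g_N=\frac1N\sum_{n,t}\Big(R_t^n-\frac{\sum_jY^j_{x_t^n}}{N_{x_t^n}}\Big)\psi_t^n .$$
We write $\hat g_N^\circ$ for the variant that omits $j=n$ from the numerator, in the spirit of leave-one-out baselines [6]. REINFORCE omits the baseline entirely.

### 2.3 Other Analyses of Group-based Algorithms

The closest result is Prop 2 of [1], which our Prop 1 extends. Zhou et al. [7] show that a group mean is asymptotically as good as the exact prompt value, and Han and Hu [8] compute exact variances of group-mean estimators. Those results concern one baseline per prompt. Ribera Borrell et al. [9] derive policy gradient formulas for random horizons.

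Singh and Sutton [4] compare first-visit and every-visit averages as value estimates, and GiGPO [10] pools all visits to a state. It is known that the value function need not be the minimum-variance baseline [5]. We know of no earlier moment threshold for a binned baseline.

## 3 Moment Thresholds for GPG

### 3.1 Bin Growth and Bin Rules

Let $B_m$ be the set of bins reached with positive probability within $m$ steps. A binning has **growth $d$** if $|B_m|\le Cm^d$ for all $m$. Growth $0$ means finitely many bins, and growth $\infty$ means no restriction. The rounding bins of [1] have growth $d$ when the state starts in a bounded subset of $\mathbb R^d$ and takes bounded steps. Define
$$\mu_d(p)=\max\Big\{\frac{p-1}{p^2},\frac1{p+d}\Big\},\qquad \alpha_d(p,q)=\frac{1+(p-1)\mu_d(p)}2-\frac1q .$$
The extreme cases are
$$\alpha_0=1-\frac1{2p}-\frac1q,\qquad \alpha_\infty=1-\frac1p+\frac1{2p^2}-\frac1q .$$

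Our lower bound allows other ways of averaging. Each trajectory that visits a bin supplies the sequence of its returns at those visits. A **bin rule** $\Phi$ maps the multiset of these sequences to one baseline. It may depend on $N$, and must satisfy two conditions.

- **(B1)** $|\Phi|$ is at most the largest absolute return supplied.
- **(B2)** For some fixed $\kappa\in(0,1]$ and all $N$ and $M>0$, we have $\max_\pm|\Phi\{(0),(\pm M)\}|\ge\kappa M$.

Any rule that commutes with adding a constant to all returns satisfies (B2) with $\kappa=1/2$, because $\Phi\{(0),(M)\}-\Phi\{(-M),(0)\}=M$. So first-visit and every-visit means, medians and quantiles are all bin rules. We write $\hat g_N^\Phi$ for the estimator with baseline $\Phi$.

### 3.2 Theoretical Guarantees and Lower Bounds

**Prop 1.** *Assume the $(p,q)$ condition, a binning of growth $d\in[0,\infty]$, and $\alpha_d(p,q)\ge0$.*

**(i)** *$\hat g_N\to g$ in probability.*

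**(ii)** *$N^{\alpha}(\hat g_N^\circ-g)\to0$ in probability whenever $0\le\alpha\le\alpha_d(p,q)$ and $\alpha<1/2$.*

**Proof Sketch:** A trajectory's effect on its own baseline vanishes by a martingale inequality. Its effect on other trajectories is bounded in mean square by comparing groups with one member deleted. Splitting by episode length and return size then gives the exponent. Appendix A has the full proof.

**Prop 2.** *Let $d\ge1$ be an integer, $p,q\in(1,\infty)$ and $\alpha>\alpha_d(p,q)$. For every bin rule $\Phi$, there is a two-action MDP in $\mathbb R^d$, with bounded start and steps and binned by rounding, with the following properties. It satisfies the $(p,q)$ condition under every policy, $\nabla\eta=0$, and*
$$\limsup_{N\to\infty}\mathbb P\big(|\hat g_N^\Phi|\ge N^{-\alpha}\big)>0 .$$
*If $q\ge p$, its rewards satisfy $|r_t|\le1$. For the first-visit mean the probability tends to $1$, for both $\hat g_N$ and $\hat g_N^\circ$.*

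**Proof Sketch:** Section 4.1 describes an environment that defeats $\Phi$ at one group size. Appendix B combines infinitely many of these into one MDP.

**Corollary:** For integer $d\ge1$ or $d=\infty$, the $(p,q)$ condition guarantees consistency of GPG for all binnings of growth $d$ exactly when $\alpha_d(p,q)\ge0$. No bin rule has a larger region. The case $d=\infty$ follows because, for fixed $p$, $\alpha_d=\alpha_\infty$ for all large $d$.

For bounded rewards set $q=p$. The condition becomes
$$2p^2-4p+1\ge0\quad\text{or, for finite } d,\quad 2p^2+(d-3)p-2d\ge0,$$
which gives the three middle thresholds in Table 1. Below the threshold we may take $\alpha<0$ in Prop 2. Then $|\hat g_N|\to\infty$ in probability, so enlarging the group makes GPG worse.

**Remark:** The loss persists when REINFORCE has finite variance. With bounded rewards, $\mathbb ET^3<\infty$ gives REINFORCE the rate $N^{-1/2}$ (Lemma A). For arbitrary bins, Prop 2 rules out that rate for every bin rule when $p<2+\sqrt3$.

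**Prop 3.**

**(i)** *Prop 1 holds with $\alpha_0$ in place of $\alpha_d$ in each of two cases:*

- *(a) no trajectory visits a bin twice;*
- *(b) $x_t=s_t$, the dynamics and rewards are time-homogeneous, and the policy is stationary (the tabular case).*

**(ii)** *For any estimator and $N\ge2$, some MDP with $\mathbb ET^p\le2$ and $\mathbb EG^q\le1$ forces error at least $cN^{-\alpha_0}$ with probability at least $1/8$.*

Any binning can be put in case (a) by replacing $x_t$ with
$$\big(x_t,\ \#\{u\le t:x_u=x_t\}\big).$$
Each return is then compared with the returns at the same visit number. This is a history-dependent binning of the kind that [1] mentions but does not study. The time and space-time bins of [1] are also in case (a).

## 4 Counterexamples

### 4.1 Setup

Actions are $\pm1$, and $\pi_\theta(a|s)\propto e^{\theta a}$. We work at $\theta=0$, where the scores $\psi_t=a_t$ are independent fair signs.

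A **gadget** for group size $N$ has $D$ special bins, called *homes*. The initial state determines the type of the episode.

- With probability $1/N$ it is a **tourist**. It visits each home once and then collects a total reward $\pm M$. The sign is fixed by the gadget, and its actions have no effect.
- For each home, with probability $\lambda/N$ it is a **resident** of that home. It earns nothing and enters no other home. It stays for at most $m$ steps.
- No other episode enters a home.

A rule that lets the tourist influence the baseline of a long-staying resident incurs noise of order $M\sqrt{Dm}$ in $N\hat g_N^\Phi$. To avoid this, the rule must change its baseline with the length of the stay. We then let the resident's actions determine that length, which creates a bias of order $MD$.

### 4.2 Results at a Fixed Length

**Prop 4.** *Fix a bin rule, a length $T\ge T_0(\kappa)$ and a group size $N\ge4T$. Consider MDPs of length $T$ whose only reward is terminal, lies in $[-1,1]$, and is nonzero with probability at most $1/N$.*

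**(i)** *For some such MDP and binning, $\hat g_N^\Phi$ has mean squared error at least $cT^2/N^2$, where $c$ depends only on $\kappa$. REINFORCE and single-bin GPG have mean squared error at most $T/N^2$ on the same MDP.*

**(ii)** *For every such MDP and binning, GPG has mean squared error at most $CT^2/N^2$.*

These MDPs satisfy the assumptions of [1]. The example in (i) depends on $N$.

### 4.3 Ablation Studies

We next vary the baseline, allowing arbitrary bins. Call an estimator *universally consistent* if it is consistent for all binnings and all MDPs satisfying the $(p,q)$ condition.

**Prop 5.**

**(i)** *The every-visit mean is universally consistent if and only if $1/p+1/q\le1$.*

**(ii)** *Suppose each trajectory's first-visit return gets weight $w(L)>0$, where $L$ is its number of visits and $w$ does not depend on $N$. If $w$ is not constant and $1/p+1/q>1$, the weighted mean is not universally consistent.*

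**(iii)** *The exact baseline $b(x)=\mathbb E[Y_x|I_x=1]$ is universally consistent if and only if $\frac1q\le(1-\frac1p)(1-\frac1{2p})$.*

By (ii), with bounded rewards, GPG's equal weighting is the only one in this family that works for some $p<2$.

The function $b$ in (iii) is the limit of GPG's baseline. So GPG is consistent in cases where its own limiting baseline is not, and a proof that applies the law of large numbers to that baseline cannot reach Prop 1. This recalls the advantage of estimated over known propensity scores [12].

## 5 Conclusion

The consistency theorem of [1] extends to random episode lengths exactly when $\alpha_d(p,q)\ge0$, for binnings of growth $d\ge1$. Other bin rules cannot enlarge this region, while counting visits recovers the region $\alpha_0\ge0$ in which REINFORCE converges.

These are worst-case results, and we make no claim about benchmark performance. They do not cover discounting, unbounded scores or repeated PPO epochs. The lower bound also does not cover clipped returns or rules that violate (B2).

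## Appendix A: Proofs of Props 1 and 3

We use the following standard results.

- **BDG [13].** For $\nu\ge1$ and martingale differences $e_t$, we have $\big\|\sup_k\|\sum_{t\le k}e_t\|\big\|_\nu\le C_\nu\big\|(\sum_t\|e_t\|^2)^{1/2}\big\|_\nu$.
- **Laws of large numbers [14].** Let $\bar\xi_N$ be the mean of $N$ iid copies of $\xi$. If $\xi\in L^\nu$ with $1\le\nu<2$, then $N^{1-1/\nu}(\bar\xi_N-\mathbb E\xi)\to0$ almost surely. If $\bar\xi_N$ converges in probability to a constant, then $y\,\mathbb P(\|\xi\|>y)\to0$.
- **Random signs.** A weighted sum $X$ of independent fair signs has $\mathbb EX^4\le3(\mathbb EX^2)^2$. Hölder's inequality gives $\mathbb E|X|\ge(\mathbb EX^2/3)^{1/2}$, and Paley–Zygmund gives $\mathbb P(X^2\ge\mathbb EX^2/2)\ge1/12$.

**Lemma A.** *Let $1/\nu=1/q+1/(2p)\le1$. Suppose $c_t\in[0,1]$ and $u(t)\le t$ are $\mathcal H_t$-measurable. Then*
$$\Big\|\sum_{t\le T}c_tR_{u(t)}\psi_t\Big\|_\nu\le C\|G\|_q\Big\|\sum_{t\le T}c_t^2\Big\|_p^{1/2}.$$

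**Proof:** Write $R_{u(t)}=R_1-P_t$, where $P_t=\sum_{i<u(t)}r_i$ is $\mathcal H_t$-measurable and $|P_t|\le G$. Bound $R_1\sum c_t\psi_t$ by Hölder's inequality followed by BDG in $L^{2p}$. Bound the martingale $\sum c_tP_t\psi_t$ by BDG in $L^\nu$ followed by Hölder's inequality. $\square$

In particular, the REINFORCE summand $\xi=\sum_tR_t\psi_t$ lies in $L^\nu$, where $1/\nu=1-\alpha_0$.

**The target is the gradient.** Put $\Psi_t=\sum_{u\le t}\psi_u$, so that $\xi=\sum_t r_t\Psi_t$. The truncated objective $\mathbb E\sum_{t\le k}r_t$ has gradient $\mathbb E\sum_{t\le k}r_t\Psi_t$. By Hölder and BDG, this differs from $g$ by at most $C\|G\|_q\|T\|_p^{1/2}\,\mathbb P(T>k)^{\alpha_0}$. Under the conditions of Section 2.1 the bound tends to zero uniformly near $\theta$, so $g=\nabla\eta$.

**Decomposition.** Write $\hat g_N=\bar\xi_N-O_N-W_N/N$ and $\hat g_N^\circ=\bar\xi_N-W_N/N$, where
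$$O_N=\frac1N\sum_{n,t}\frac{Y^n_{x_t^n}}{N_{x_t^n}}\psi_t^n,\qquad W_N=\sum_{n,t}\frac{\sum_{j\ne n}Y^j_{x_t^n}}{N_{x_t^n}}\psi_t^n .$$
The next lemma uses a deletion argument of the type introduced by Rogers and Wagner [11].

**Lemma B.** *Suppose $\mathbb ET<\infty$. In $W_N$, let the $Y_x^n$ be any uniformly bounded functions of trajectory $n$, the same for each $n$, that vanish when $I_x^n=0$. Put $\omega(x)=\mathbb E[Y_x^2|I_x=1]$. Then*
$$\mathbb E\|W_N\|^2\le5N\,\mathcal V,\qquad \mathcal V=\mathbb E\sum_{t\le T}\omega(x_t).$$

**Proof:** Put
$$b^n(x)=\frac{\sum_{j\ne n}Y_x^j}{1+\sum_{j\ne n}I_x^j},\qquad X_n=\sum_tb^n(x_t^n)\psi_t^n,$$
so that $W_N=\sum_nX_n$. Define $b^{n,j}$ and $X_{n,j}$ in the same way with trajectory $j$ deleted.

Given all trajectories other than $n$, both $X_n$ and $X_{n,j}$ are terminal values of centered $L^2$ martingales. Also, $X_{n,j}$ does not depend on trajectory $j$. Hence, for $j\ne n$,
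$$\mathbb E\langle X_n,X_j\rangle=\mathbb E\langle X_n-X_{n,j},\,X_j-X_{j,n}\rangle\le\mathbb E\|X_n-X_{n,j}\|^2,$$
by Cauchy–Schwarz and symmetry. Orthogonality of martingale increments now gives
$$\mathbb E\|W_N\|^2\le N\,\mathbb E\sum_tF(x_t^1),\qquad F=(b^1)^2+\sum_{j\ne1}(b^1-b^{1,j})^2 .$$

Fix $x$. Let $k=\sum_{j\ne1}I_x^j$ and $Q=\sum_{j\ne1}(Y_x^j)^2$. Cauchy–Schwarz gives $(b^1)^2\le Q/(k+1)$. If $j$ does not visit $x$, then $b^{1,j}=b^1$. If it does, then
$$b^1-b^{1,j}=\frac{Y_x^j-b^{1,j}}{k+1},\qquad (b^{1,j})^2\le\frac Qk .$$
Thus $F(x)\le5Q/(k+1)$. Since $\mathbb E[Q|k]=k\omega(x)$, we get $\mathbb EF(x)\le5\omega(x)$. Finally, $F$ is independent of trajectory 1. $\square$

**Proof of Prop 1:** Fix $\alpha$ as in (ii). We treat the three terms in turn.

*The REINFORCE term.* Since $\alpha\le\alpha_0$, we have $\xi\in L^{1/(1-\alpha)}$. Therefore $N^\alpha(\bar\xi_N-g)\to0$ almost surely.

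*The term $O_N$.* Adjoin trajectories $2,3,\dots$ to the history of trajectory 1. Apply Lemma A with $u(t)$ the first visit to $x_t^1$ and
$$c_t=\Big(1+\sum_{j=2}^NI^j_{x_t^1}\Big)^{-1}.$$
Almost surely, every bin that trajectory 1 visits has positive probability, so $c_t\to0$. Since $\sum_t c_t^2\le T\in L^p$, dominated convergence and symmetry give $\mathbb E\|O_N\|\to0$.

*The term $W_N$.* Put $Z=T^p+G^q$, which is integrable and at least 1. Fix $\epsilon>0$. With probability tending to one, every trajectory in the group has $Z\le\epsilon N$. We may therefore replace $Y_x$ by $Y_x\mathbf 1\{Z\le\epsilon N\}$.

Let $z$ and $m$ range over powers of two, and put $v_z(x)=\mathbb P(z\le Z<2z\,|\,I_x=1)$. Then
$$\omega(x)\le\sum_{z\le\epsilon N}(2z)^{2/q}v_z(x).$$
A trajectory with $Z<2z$ visits at most $(2z)^{1/p}$ bins, and $\mathbb P(Z\ge z)\le C/z$. Hence
$$\sum_{x\in B_{2m}}\mathbb P(I_x=1)v_z(x)=\mathbb E\Big[\sum_{x\in B_{2m}}I_x;\ z\le Z<2z\Big]\le\frac{C\min\{z^{1/p},m^d\}}z .$$
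The term $m^d$ is omitted when $d=\infty$.

On the event $m\le T<2m$, the sum $\sum_tv_z(x_t)$ is at most $2m$, and also at most $2m\sum_{x\in B_{2m}}I_xv_z(x)$. This event has probability at most $Cm^{-p}$. Therefore
$$\mathbb E\sum_tv_z(x_t)\le C\sum_m\min\big\{m^{1-p},\ mz^{1/p-1},\ m^{d+1}/z\big\}.$$

Split this sum at $m=z^\mu$, where $\mu=\mu_d(p)$. Above that point use the first bound. Below it, use the second if $\mu=(p-1)/p^2$, and the third otherwise. Both parts are geometric sums of order $z^{-(p-1)\mu}$. Since $2/q-(p-1)\mu=1-2\alpha_d\le1-2\alpha$, we obtain
$$\mathcal V\le C(\epsilon N)^{1-2\alpha}.\tag{1}$$

Lemma B and Chebyshev's inequality give, for every $\delta>0$,
$$\limsup_N\mathbb P\big(N^{\alpha}\|W_N\|/N>\delta\big)\le C\epsilon^{1-2\alpha}/\delta^2 .$$
The constant does not depend on $\epsilon$, so letting $\epsilon\to0$ proves (ii). Taking $\alpha=0$ and including $O_N$ proves (i). $\square$

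**Proof of Prop 3 (i):** Only (1) needs a new proof. Let $Z_t\le Z$ be the quantity $Z$ computed from steps $t,\dots,T$. Replace $Y_x$ by $R_t\mathbf 1\{Z_t\le\epsilon N\}$, where $t$ is the first visit to $x$. In both cases,
$$\mathcal V=\mathbb E\sum_tR_t^2\,\mathbf 1\{Z_t\le\epsilon N\}.$$
In case (a), this holds because every visit is a first visit. In case (b), the Markov property says that the future has the same law at every visit to $x$.

Put $Z'=\min\{Z,\epsilon N\}$. At most $(Z')^{1/p}$ terms of the sum are nonzero, and each is at most $(Z')^{2/q}$. For $\epsilon N\ge1$, the inequality $1/p+2/q\le2-2\alpha$ gives $\mathcal V\le(\epsilon N)^{1-2\alpha}\,\mathbb EZ$.

**(ii):** Use the policy of Section 4.1, and let $k$ be the largest odd integer at most $N^{1/p}$. With probability $1/N$, the episode lasts $k$ steps and pays $\pm N^{1/q}\operatorname{sign}(\sum_ta_t)$. Otherwise it lasts one step and pays nothing.

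The two signs give two MDPs with opposite gradients, each of magnitude at least $N^{1/q-1}\sqrt{k/3}\ge cN^{-\alpha_0}$. With probability at least $1/4$, the group contains only episodes of the second kind. On that event the data have the same law in both MDPs. $\square$

## Appendix B: Environments and Remaining Proofs

**Lemma C.** *There are $c,D_0>0$, depending only on $\kappa$, with the following property. Let $\Phi$ be a bin rule, $M>0$, $D\ge D_0$ and $1\le m\le D\le N/4$. Then there is a gadget with $\lambda\le1/16$, depending on a sign $\sigma$, such that in any MDP containing it,*
$$\mathbb P\big(|N\hat g_N^\Phi|\ge cM\sqrt{Dm}\big)\ge c$$
*when $\sigma$ is uniformly random and affects nothing else.*

**Proof:** Let $Mh(\ell)$ be the baseline of a home that receives one tourist and one resident who stays $\ell$ steps. By (B1), $|h|\le1$. By (B2), we can choose the sign of the tourist's reward so that $|h(1)|\ge\kappa$. Let $m'$ be the largest power of two not exceeding $m$.

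*Case I: $|h(m')|\ge\kappa/2$.* Take $\lambda=1/16$, and let every resident stay exactly $m'$ steps.

*Case II: $|h(m')|<\kappa/2$.* The sum of $\ell^{-1/4}$ over all powers of two is less than 7. So there is a power of two $\ell$, with $\ell'=2\ell\le m'$, such that
$$\Delta:=|h(\ell')-h(\ell)|\ge\tfrac{\kappa}{14}\,\ell^{-1/4}.$$
Take $\lambda=\Delta/128$. Let $S_\ell$ be the sum of a resident's first $\ell$ actions at home. The resident stays $\ell'$ steps if $\sigma S_\ell>0$, and $\ell$ steps otherwise.

In both cases, $\lambda D\ge16$ once $D_0$ is large enough.

*Occupancy.* With probability at least $1/e$, the group has exactly one tourist. Condition on this. Each other trajectory is then a resident of a given home with probability $\lambda/(N-1)$.

Let $j_x$ count the residents of $x$. Put $J=\sum_xj_x$ and $J'=\sum_xj_x\mathbf 1\{j_x\ge2\}$. Then $J$ is binomial with mean $\lambda D$, and $\mathbb EJ'\le\mathbb E\sum_xj_x(j_x-1)\le\lambda^2D$. By Chebyshev's and Markov's inequalities, with probability at least $1/2$,
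$$\lambda D/2\le J\le2\lambda D,\qquad J'\le4\lambda^2D .$$
In that event, at least $\lambda D/4$ homes have exactly one resident. Condition on any assignment of types with these properties.

*The residents' contribution.* Let $U_x$ be the baseline of home $x$ times the sum of its residents' actions there. Residents have zero returns, so their steps at home contribute $X=-\sum_xU_x$ to $N\hat g_N^\Phi$.

In Case I, $X$ is a weighted sum of independent signs. At least $m'\lambda D/4$ of the weights have magnitude at least $\kappa M/2$. So $|X|\ge cM\sqrt{Dm}$ with probability at least $1/12$.

In Case II, the $U_x$ are independent. If $j_x=1$, the actions after step $\ell$ have conditional mean zero, so
$$|\mathbb EU_x|=M\Delta\,\mathbb E|S_\ell|/2\ge M\Delta\sqrt\ell/4 .$$
The mean is the same at all such homes. For every home, (B1) gives $\mathbb EU_x^2\le2M^2\ell j_x$. In particular, $|\mathbb EU_x|\le M\sqrt\ell\,j_x$ when $j_x\ge2$. Therefore
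$$|\mathbb EX|\ge M\sqrt\ell\Big(\frac{\Delta\lambda D}{16}-4\lambda^2D\Big)=\frac{M\sqrt\ell\,\Delta^2D}{4096}\ge cMD,\qquad \operatorname{Var}X\le4M^2\ell\lambda D .$$
The ratio of the variance to the squared mean is at most $C/(\Delta^3D)\le CD^{-1/4}$. For large $D_0$, Chebyshev's inequality gives $|X|\ge cMD\ge cM\sqrt{Dm}$ with probability at least $1/2$.

*The other terms cannot cancel it.* Write $N\hat g_N^\Phi=X+X'$. Flip $\sigma$ together with all actions that the gadget's residents take at home. This preserves the joint law of $\sigma$ and the actions. It leaves every bin label, length and reward unchanged. It therefore sends $(X,X')$ to $(-X,X')$. Since $\max_\pm|\pm X+X'|\ge|X|$, for every $a$ we have
$$\mathbb P(|X+X'|\ge a)\ge\tfrac12\mathbb P(|X|\ge a).\qquad\square$$

**Proof of Prop 2:** Choose $\tilde p=(1+\delta)p$ and $\tilde q=(1+\delta)q$, with $\delta>0$ so small that $\tilde\alpha:=\alpha_d(\tilde p,\tilde q)<\alpha$. Put $\mu=\mu_d(\tilde p)$. For $k\ge1$ and a large integer $L$, set
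$$N_k=2^{Lk},\quad M_k=N_k^{1/\tilde q},\quad m_k=\lfloor N_k^{\mu}\rfloor,\quad D_k=\lfloor N_k^{1-\tilde p\mu}\rfloor .$$
The definition of $\mu$ and the assumption $d\ge1$ give
$$m_k\le D_k\le\min\{N_k^{1/\tilde p},N_k^{d\mu}\},\qquad M_k\sqrt{D_km_k}/N_k\ge cN_k^{-\tilde\alpha}.$$

Include the gadget of Lemma C for each $k$. Gadget $k$ has total probability $\pi_k\le2N_k^{-\tilde p\mu}$, and these sum to less than one for large $L$. The remaining probability goes to a one-step episode with no reward.

*Geometry.* The bins are the unit cells centered at the points of $\mathbb Z^d$. Put $n_k=\lceil D_k^{1/d}\rceil$. The homes of gadget $k$ are $D_k$ consecutive cells on a snake path through
$$\{2n_k+1,\,2n_k+3,\dots,4n_k-1\}\times\{1,\dots,n_k\}^{d-1}.$$
For large $L$ we have $n_{k+1}\ge2n_k$, so these sets are disjoint.

Episodes start in cell $0$, and each coordinate of the cell changes by at most 2 per step. They reach their first home in $O(n_k)$ steps through cells with even first coordinate, none of which is a home. A resident terminates after its stay. A tourist follows the snake and then steps to a cell with even first coordinate. There it collects $\pm M_k$ in $\lceil N_k^{1/\tilde p}\rceil$ equal instalments, each of size at most 1 if $q\ge p$.

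The type, the clock and the running sum of actions take countably many values. Encoding them in the offset from the cell center makes the process Markov in $\mathbb R^d$.

*Moments.* Under every policy, tourists last at most $CN_k^{1/\tilde p}$ steps and residents at most $CN_k^\mu$ steps. So gadget $k$ contributes at most $C$ to each of $\mathbb ET^{\tilde p}$ and $\mathbb EG^{\tilde q}$. By Hölder's inequality, it contributes at most $C\pi_k^{\delta/(1+\delta)}$ to each of $\mathbb ET^p$ and $\mathbb EG^q$. These bounds are summable. No action affects a reward, so $\eta$ is constant.

*Choosing the signs.* Choose the signs $\sigma_k$ independently and uniformly. Lemma C gives $\mathbb P(|\hat g^\Phi_{N_k}|\ge cN_k^{-\tilde\alpha})\ge c$ for every $k$, on average over the signs. By the reverse Fatou lemma, some fixed sign sequence has upper limit at least $c$. Since $\tilde\alpha<\alpha$, this proves the claim for $\Phi$.

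*The first-visit mean.* Here $|h|\equiv1/2$, so all gadgets are in Case I. No action affects a bin label, length or reward.

Fix a small $\gamma>0$. Given $N$, take the largest $k$ with $N_k\le N^{1-\gamma}$, and put $K=N/N_k\asymp N^\gamma$. By Chernoff and union bounds, with probability tending to one, gadget $k$ has at least $K/2$ tourists and between $K/32$ and $K/8$ residents in each home. Each home's baseline then has magnitude at least $M_k/2$.

Given the types, $N\hat g_N$ is thus a weighted sum of independent signs, with at least $n=cKD_km_k$ weights of magnitude at least $M_k/2$. The same holds for $N\hat g_N^\circ$, because residents have zero returns. By Erdős's Littlewood–Offord theorem [15], such a sum lies in any open interval of length $M_k$ with probability at most $n^{-1/2}$. Consequently,
$$\mathbb P\big(|N\hat g_N|\le M_k\sqrt{D_km_k}\big)\le o(1)+CK^{-1/2}\to0 .$$
Finally, $M_k\sqrt{D_km_k}/N\ge cN_k^{-\tilde\alpha}/K$, which eventually exceeds $N^{-\alpha}$ if $\gamma$ is small enough. $\square$

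**Proof of Prop 4 (i):** Apply Lemma C with $M=1$ and $D=m=T$, and fix a sign $\sigma$ that attains its bound. The tourist visits a new home at each step and is paid at the last. Residents start at home. All remaining steps of all episodes fall in one extra bin. Then $g=0$, and the mean squared error is at least $cT^2/N^2$.

The terminal rewards $R^n$ are independent of all actions. So REINFORCE has mean squared error $TN^{-2}\,\mathbb E\sum_n(R^n)^2=T/N^2$. Subtracting the group mean can only reduce the sum of squares.

**(ii):** We have $\|g\|\le T/N$ and $\|\bar\xi_N-O_N\|\le\frac TN\sum_n|R^n|$, where $\mathbb E(\sum_n|R^n|)^2\le2$. A trajectory spends at most $T$ steps in a bin and visits at most $T$ bins. Hence
$$\mathcal V\le T\,\mathbb E\sum_xY_x^2\le T^2/N .$$
Lemma B completes the proof. $\square$

**Proof of Prop 5:** For the counterexamples, use the construction of Prop 2 with $d$ so large that $\mu=(\tilde p-1)/\tilde p^2$. Then $D_k\asymp N_k^{1/\tilde p}$.

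*Failure in (i) and (ii).* For the weighted mean, $|h(\ell)|=w(1)/(w(1)+w(\ell))$. The every-visit mean gives the same formula with $w(\ell)=\ell$. Choose a fixed $\ell$ with $h(\ell+1)\ne h(\ell)$.

The calculation in Case II applies unchanged with $\ell'=\ell+1$, with constants now depending on $w$. It gives an error of order $M_kD_k/N_k\asymp N_k^{1/\tilde p+1/\tilde q-1}$. This diverges if $1/p+1/q>1$ and $\delta$ is small.

*Consistency in (i).* If $1/p+1/q\le1$, then $\mathbb E[TG]<\infty$, so $\bar\xi_N\to g$. Fix a finite set $A$ of bins. In each bin of $A$ with positive probability, the baseline converges and the total score divided by $N$ tends to zero. The baselines outside $A$ contribute at most $\frac1N\sum_{n,t}|R_t^n|\mathbf 1\{x_t^n\notin A\}$. The mean of this bound does not depend on $N$, and tends to zero as $A$ exhausts the bins.

*Consistency in (iii).* Put $\nu=2p/(2p-1)$. The stated condition is $1/p+\nu/q\le1$, so $\mathbb E[TG^\nu]<\infty$ and $\alpha_0\ge0$. Hölder's and Jensen's inequalities give
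$$\mathbb E\Big(\sum_tb(x_t)^2\Big)^{1/2}\le\|T\|_p^{1/2}\Big(\mathbb E\sum_xI_x|b(x)|^\nu\Big)^{1/\nu}\le\|T\|_p^{1/2}\big(\mathbb E[TG^\nu]\big)^{1/\nu}<\infty .$$
By BDG, $\sum_tb(x_t)\psi_t$ is integrable with mean zero. The law of large numbers applies.

*Failure in (iii).* Use Case I gadgets. Each home has $|b(x)|=M_k/(1+\lambda)$. A resident's iid summand therefore exceeds $y_k=cM_k\sqrt{m_k}$ in magnitude with probability at least $1/12$. The product of $y_k$ and the summand's tail probability at $y_k$ is at least
$$cM_k\sqrt{m_k}\,D_k/N_k\asymp N_k^{\,1/\tilde q-(1-1/\tilde p)(1-1/(2\tilde p))}.$$
When the condition fails and $\delta$ is small, this diverges, so the weak law fails. $\square$

**The first row of Table 1.** Lemma A gives consistency of REINFORCE for $p\ge3/2$. For $p<\tilde p<3/2$, take $r_t=1$ and a length independent of the actions with $\mathbb P(T>t)\asymp t^{-\tilde p}$. Given $T$, we have $|\xi|\ge cT^{3/2}$ with probability at least $1/12$. Thus $y\,\mathbb P(|\xi|>y)\to\infty$, and the weak law fails.
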